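\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hp}{\hat{p}}
\newcommand{\sK}{\overline{sK}_2}
\newcommand{\sO}{s\mathcal{O}}
\newcommand{\SReg}{\mathrm{SReg}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Oracle Efficient Online\\ Multicalibration and Omniprediction}
\author{Claude}
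\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Jung, Reingold, and Roth showed that any no-regret algorithm for squared loss regression over a class $\cF$ can be turned into an efficient forecaster that is swap multicalibrated for $\cF$, and hence is a swap omnipredictor for convex Lipschitz losses. Their forecaster computes the stationary distribution of a Markov chain in every round, and its analysis twice invokes a martingale concentration theorem that is uniform over $\cF$.

We give an elementary proof that needs neither. Our forecaster keeps one copy of the regression algorithm for each forecast value, randomizes between two neighboring values, and updates the copy belonging to the value it announces. The only probabilistic step is one application of Markov's inequality, to a product in which no benchmark function appears. The proof uses the same oracle as the original, drops its hypothesis on the sequential fat shattering dimension, and gives a stronger bound.
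\end{abstract}

\section{Introduction}

\paragraph{Omniprediction} Suppose that many decision makers, each with a loss function of their own, read the same probability forecasts and act as though the forecasts were correct. The forecaster is an \emph{omnipredictor} \cite{GKRSW22} if each of them does nearly as well as the best model for their loss in a benchmark class $\cF$. In the \emph{swap} version \cite{GKR23}, the loss and the model may both change with the value of the forecast.

\paragraph{Multicalibration} The usual route to omniprediction is \emph{multicalibration} \cite{HKRR18}: among the rounds that share a forecast, no $f\in\cF$ should correlate with the forecast error. Interesting classes are too large to enumerate, so one would like to reach $\cF$ only through a learning algorithm. The main theorem of Garg et al.\ \cite[Theorem 1.1]{GJRR24} says that this is possible against an adaptive adversary, given an online regression oracle for the squared loss.

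\subsection{Our Results and Techniques}

\paragraph{Oracle Efficient Multicalibration and Omniprediction} We reprove that theorem, and its specialization to linear functions \cite[Theorem 1.2]{GJRR24}, in the following sharper form.

\begin{theorem}[Informal, see Corollaries~\ref{cor:mc} and~\ref{cor:omni}]
Let $\cF$ be closed under affine transformations, and suppose we have an online regression oracle with a concave regret bound $r$. For each $m\ge2$ there is a forecaster, making $O(\log m)$ oracle calls per round, whose $L_2$-swap-multicalibration error after $T$ rounds is $O(\eps)$ with probability $1-\rho$, where
\begin{equation}\label{eq:eps}
\eps=\frac mT\,r\Big(\frac Tm\Big)+\frac{2}{m^2}+\frac{8\ln(1/\rho)}{T}.
\end{equation}
On the same event, its swap omniprediction regret for convex Lipschitz losses is $O(\sqrt\eps)$.
\end{theorem}

\begin{theorem}[Informal, see Corollaries~\ref{cor:linmc} and~\ref{cor:linomni}]
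For linear functions of bounded norm, the forecaster runs in polynomial time, and the two bounds are $\tilde O(T^{-2/3})$ and $\tilde O(T^{-1/3})$.
\end{theorem}

The rates for linear functions in \cite{GJRR24} are $\tilde O(T^{-1/4})$ and $\tilde O(T^{-1/8})$. The faster rates were first obtained by Luo, Senapati, and Sharan \cite{LSS25}; here they follow by substitution in \eqref{eq:eps}.

\paragraph{What Makes the Proof Short} Following \cite{BM07,Ito20}, Garg et al.\ run one copy of the oracle per forecast value. They draw a copy $i$ from a stationary distribution, announce the value $j$ that it recommends, and update copy $i$. The oracle's guarantee then concerns the rounds with a given $i$, whereas multicalibration concerns the rounds with a given $j$. These indices agree only in distribution. To pass from one to the other for all benchmarks at once, they need uniform concentration over $\cF$, which they derive from the theory of sequential majorizing measures \cite{BDR21}.

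We make the two indices equal: copy $p$ is updated exactly when the forecast is $p$. Its regret bound then holds on that level set for every benchmark and every outcome of our coins. It remains to compare two numbers, the total loss of our forecasts and the total loss of the copies that we updated. Copy $0$ never recommends less than $0$, and copy $1$ never recommends more than $1$, so there are two neighboring values whose copies point toward each other. We randomize between them so that the recommended correction has mean zero. A three-line calculation (Lemma~\ref{lem:main}) then makes the comparison.

We also shorten the last step, from multicalibration to omniprediction. One supporting line replaces the two lemmas on conditional means and on post-processing used in \cite{GJRR24}. Apart from textbook facts, the only result we quote is the regret bound for online linear regression, which is needed only for the linear corollaries.

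\subsection{Additional Related Work}

Randomizing between neighboring forecasts goes back to Foster \cite{Fos99}, and was used for multicalibration by Gupta et al.\ \cite{GJNPR22}. Our rule is that of Foster and Hart \cite[Section 5]{FH21}: if the oracle ignores the features and returns the average of its past labels, Algorithm~\ref{alg} is essentially their calibration procedure. Comparing the squared loss of a forecast with that of its bin's running average is also their idea \cite{FH23}. In the language of \cite{ZAFS24}, the rule computes a fixed point in expectation. Our product martingale is the wealth of a bettor, as in defensive forecasting \cite{VTS05}, and we estimate it with the inequality behind the Prod algorithm \cite{CMS07}.

The closest analysis is that of Okoroafor \cite{Oko26}, who obtains contextual swap regret $\tilde O(T^{1/3}\log^{2/3}|\cF|)$ with high probability for finite classes and Lipschitz proper losses. That work uses the same two-point rule, updates weights only on the realized level set, and absorbs variance and rounding error into a negative quadratic term, as we do. Its exponential potential is a sum over benchmarks, and its algorithm enumerates them. Our observation is that the exponential process can be kept outside the learner. The learner can then be an arbitrary regression oracle for an arbitrary class, as the theorem of \cite{GJRR24} requires.

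Other work improves on \cite{GJRR24} for particular classes or with other oracles. The result of \cite{LSS25} for linear functions applies the Blum--Mansour reduction to an averaged version of the error, and returns to the realized error through Freedman's inequality and a union bound over benchmarks. Hu et al.\ \cite{HLSS25} reach the rate $\tilde O(T^{-2/3})$ for general classes and elicitable properties, given an online agnostic learner with $\tilde O(\sqrt T)$ regret for linear losses. They combine the two-point rule with learners for each level set, a further experts algorithm that aggregates them, and a concentration argument on each level set. Farina and Perdomo \cite{FP26} give a very short reduction that allows vector outcomes. It too starts from a learner for linear losses, and it bounds correlations averaged over each round's forecast distribution. The theorem proved here starts from a squared loss oracle and bounds the swap error of the realized forecasts.

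The implication from swap regret to multicalibration is due to \cite{GHKRS23,GKR23}, and Section~\ref{sec:mc} is their argument in compressed form. The implication from multicalibration to omniprediction is due to \cite{GKRSW22,GKR23}. Our proof of it can be read as a linearized form of the loss outcome indistinguishability argument of \cite{GHKRW23}.

\section{Preliminaries}

\subsection{Notation}
Features lie in a set $\cX$ and labels in $\{0,1\}$. As in \cite{GJRR24}, $\cF$ is a nonempty class of functions $\cX\to\R$ that is closed under affine transformations: $\alpha f+\beta\in\cF$ whenever $f\in\cF$ and $\alpha,\beta\in\R$. In particular, it contains the constants. For $B\ge1$, let $\cF_B$ consist of those $f\in\cF$ with $f(x)^2\le B$ for all $x$. Forecasts lie in the grid of $m\ge2$ points
\[
\cP=\{0,\delta,2\delta,\dots,1\},\qquad \delta=\frac1{m-1}\le\frac2m .
\]
Throughout, $\rho\in(0,1)$ is a failure probability. We will twice use the following identity for the gain from correcting a forecast $p$ by an amount $g$:
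\begin{equation}\label{eq:gain}
(p-y)^2-(p+g-y)^2=2g(y-p)-g^2 .
\end{equation}

\subsection{Setting}
In round $t=1,\dots,T$, the adversary reveals $x_t$, the forecaster draws $\hp_t\in\cP$, and the label $y_t$ is revealed. The adversary may randomize, and may use the entire past. It may also choose $y_t$ knowing the distribution of $\hp_t$, but it does not see the draw. The \emph{level set} of $p\in\cP$ is $S(p)=\{t:\hp_t=p\}$, and its size is $n(p)$. The errors defined below are functions of the realized transcript $(x_t,y_t,\hp_t)_{t\le T}$.

\subsection{Omniprediction}
Fix a closed interval of actions $J\subseteq[-\sqrt B,\sqrt B]$ and a family $\cL$ of losses $\ell:\{0,1\}\times\R\to\R$ that are convex in the action. Given the forecast $p$, a decision maker with loss $\ell$ plays a best response
\[
k^\ell(p)\in\operatorname*{argmin}_{a\in J}\ (1-p)\,\ell(0,a)+p\,\ell(1,a).
\]
Let $D$ bound the absolute value of every subgradient of $\ell(y,\cdot)$ at $k^\ell(p)$, over all $\ell\in\cL$, $y$, and $p$. A common Lipschitz constant of the losses is such a bound.

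\begin{definition}[Swap Omniprediction Regret]
With the supremum ranging over $\ell\in\cL$ and over the $J$-valued functions $f\in\cF_B$, let
\[
\sO(\cL,\cF_B)=\frac1T\sum_{p\in\cP}\ \sup_{\ell,f}\sum_{t\in S(p)}\Big(\ell(y_t,k^\ell(p))-\ell(y_t,f(x_t))\Big).
\]
\end{definition}

\begin{remark}\label{rem:range}
Taking $J=[-\sqrt B,\sqrt B]$ admits every benchmark in $\cF_B$. Taking $J=[0,1]$ gives the convention of \cite{LSS25}. In \cite{GJRR24} the best response is taken over $[0,1]$, and it is left implicit that it remains a best response among the values of the benchmarks. Some such condition is necessary: for $\ell(y,a)=|a+1|$, every action in $[0,1]$ loses at least $1$ to the benchmark $f\equiv-1$. Allowing any $J$ covers both ways of meeting it.
\end{remark}

\subsection{Multicalibration}
\begin{definition}[$L_2$-Swap-Multicalibration Error]
Let $K(p,f)=\frac1{n(p)}\sum_{t\in S(p)}f(x_t)(y_t-p)$, with $K(p,f)=0$ if $n(p)=0$. Define
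\[
\sK(\cF_B)=\sum_{p\in\cP}\frac{n(p)}T\sup_{f\in\cF_B}K(p,f)^2 .
\]
\end{definition}

Since $|K(p,f)|\le\sqrt B$ for $f\in\cF_B$, we always have $\sK(\cF_B)\le B$. The non-swap versions of both definitions place the supremum outside the sum over $p$, so our bounds apply to them as well.

\section{Oracle Efficient $L_2$-Swap-Multicalibration}

We define the oracle in Section~\ref{sec:oracle}. In Section~\ref{sec:swap} we use it to build a forecaster that competes in squared loss with a separate benchmark on each level set. In Section~\ref{sec:mc} we deduce that this forecaster is multicalibrated.

\subsection{Online Regression Oracles}\label{sec:oracle}

\begin{definition}[Regression Oracle]\label{def:oracle}
An oracle is a map $\cA$ that takes a finite sequence of labeled examples and a new feature vector, and returns a number in $[0,1]$. It has regret bound $r:[0,\infty)\to[0,\infty)$ for a class $\cH$ if, for every $n\ge0$, every sequence $(x_i,y_i)_{i\le n}$, and every $h\in\cH$,
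\[
\sum_{i=1}^n\big(\cA((x_j,y_j)_{j<i},\,x_i)-y_i\big)^2-\sum_{i=1}^n(h(x_i)-y_i)^2\le r(n).
\]
\end{definition}

As in \cite{GJRR24}, the oracle is deterministic and we assume that $r$ is concave. Concavity costs nothing if one only asks for sublinear regret: an $o(n)$ bound lies below a line $\eta n+C_\eta$ for each $\eta>0$, and the infimum of these lines is concave and $o(n)$.

\subsection{Contextual Swap Regret}\label{sec:swap}

\begin{definition}[Contextual Swap Regret \cite{GJRR24}]
For a class $\cH$ of functions $\cX\to\R$, let
\[
\SReg(\cH)=\sum_{p\in\cP}\ \sup_{h\in\cH}\sum_{t\in S(p)}\Big((p-y_t)^2-(h(x_t)-y_t)^2\Big).
\]
\end{definition}

In round $t$, copy $p$ of the oracle has seen the earlier rounds in which the forecast was $p$. Its prediction, and the correction to $p$ that it recommends, are
\[
q_t(p)=\cA\big((x_\tau,y_\tau)_{\tau<t:\ \hp_\tau=p},\ x_t\big)
\qquad\text{and}\qquad
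g_t(p)=q_t(p)-p .
\]

\begin{algorithm}[H]
\caption{The forecaster, given an oracle $\cA$ and a grid size $m$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$. Find neighboring grid points $p_t^-<p_t^+$ with $g_t(p_t^-)\ge0\ge g_t(p_t^+)$.
\STATE Draw $\hp_t\in\{p_t^-,p_t^+\}$ so that $g_t(\hp_t)$ has mean zero.
\STATE Observe $y_t$, and give $(x_t,y_t)$ to copy $\hp_t$ alone.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is well defined. Since $q_t$ takes values in $[0,1]$, we have $g_t(0)\ge0\ge g_t(1)$. Bisection, keeping a left endpoint with $g_t\ge0$ and a right endpoint with $g_t\le0$, therefore finds $p_t^\pm$ with at most $\lceil\log_2m\rceil+2$ oracle calls. This does not require $g_t$ to be monotone. In line~3 we choose $p_t^+$ with probability $g_t(p_t^-)/(g_t(p_t^-)-g_t(p_t^+))$. If the denominator vanishes, both corrections are zero and we choose $p_t^-$.

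The next lemma says that the forecasts are almost as accurate as the copies they select. It holds for any oracle, whatever its regret.

\begin{lemma}\label{lem:main}
Against any adversary, with probability at least $1-\rho$,
\[
\sum_{t=1}^T\Big((\hp_t-y_t)^2-(q_t(\hp_t)-y_t)^2\Big)\le\frac{T\delta^2}{2}+8\ln\frac1\rho .
\]
\end{lemma}

\begin{proof}
Let $c_t$ be the midpoint of $p_t^-$ and $p_t^+$. Write $g=g_t(\hp_t)$ and $u_t=g\cdot(y_t-c_t)/4$, so that $|u_t|\le|g|/4\le1/4$. Then
\begin{align*}
(\hp_t-y_t)^2-(q_t(\hp_t)-y_t)^2
&=8u_t+2g\,(c_t-\hp_t)-g^2 &&\text{by \eqref{eq:gain}}\\
&\le 8u_t-\tfrac12g^2+\tfrac12\delta^2 &&\text{as } 2g(c_t-\hp_t)\le|g|\delta\le\tfrac12(g^2+\delta^2)\\
&\le 8\ln(1+u_t)+\tfrac12\delta^2 &&\text{as } \tfrac12g^2\ge8u_t^2 .
\end{align*}
The last line also uses $u-u^2\le\ln(1+u)$ for $|u|\le1/4$. This holds because $\ln(1+u)-u+u^2$ vanishes at $0$ and its derivative $u(1+2u)/(1+u)$ has the sign of $u$.

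Conditioned on the earlier rounds and on $(x_t,y_t)$, the factor $y_t-c_t$ is fixed and $g_t(\hp_t)$ has mean zero. Hence $u_t$ has conditional mean zero, and the positive random variable $\prod_{t=1}^T(1+u_t)$ has expectation $1$. By Markov's inequality, $\sum_t\ln(1+u_t)\le\ln(1/\rho)$ with probability at least $1-\rho$. Summing the display over $t$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:swap}
Suppose $\cA$ has a concave regret bound $r$ for a class $\cH$, and let $\eps$ be as in \eqref{eq:eps}. Against any adversary, Algorithm~\ref{alg} has $\SReg(\cH)\le T\eps$ with probability at least $1-\rho$.
\end{theorem}

\begin{proof}
Fix any transcript. The numbers $q_t(p)$ for $t\in S(p)$ are exactly the predictions of $\cA$ on the sequence $(x_t,y_t)_{t\in S(p)}$. Definition~\ref{def:oracle} applies to every sequence, so for all choices of $h_p\in\cH$,
\[
\sum_{p\in\cP}\sum_{t\in S(p)}\Big((q_t(\hp_t)-y_t)^2-(h_p(x_t)-y_t)^2\Big)\le\sum_{p\in\cP}r(n(p))\le m\,r\Big(\frac Tm\Big),
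\]
where the last step is concavity. Add the inequality of Lemma~\ref{lem:main}, and use $\delta^2/2\le2/m^2$.
\end{proof}

\subsection{From Contextual Swap Regret to $L_2$-Swap-Multicalibration}\label{sec:mc}

A function that correlates with the forecast error on a level set supplies a correction that lowers the squared loss there.

\begin{theorem}\label{thm:mc}
On every transcript, $\sK(\cF_B)\le\frac BT\,\SReg(\cF_4)$.
\end{theorem}

\begin{proof}
Fix $p\in\cP$ and $f\in\cF_B$, and write $K=K(p,f)$. Both $|K|$ and $|f|$ are at most $\sqrt B$, so $h=p+(K/B)f$ satisfies $|h|\le2$ and belongs to $\cF_4$. By \eqref{eq:gain},
\[
\sum_{t\in S(p)}\Big((p-y_t)^2-(h(x_t)-y_t)^2\Big)
=\frac{2K}{B}\,n(p)K-\frac{K^2}{B^2}\sum_{t\in S(p)}f(x_t)^2
\ge\frac{n(p)K^2}{B}.
\]
Take the supremum over $f$ and sum over $p$.
\end{proof}

Theorems~\ref{thm:swap} and~\ref{thm:mc} together give the first half of the main theorem.

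\begin{corollary}\label{cor:mc}
Suppose $\cA$ has a concave regret bound $r$ for $\cF_4$. Against any adversary, with probability at least $1-\rho$, Algorithm~\ref{alg} satisfies, for all $B\ge1$,
\[
\sK(\cF_B)\le B\eps=B\left(\frac mT\,r\Big(\frac Tm\Big)+\frac2{m^2}+\frac{8\ln(1/\rho)}T\right).
\]
If $r(n)=o(n)$, then for fixed $\rho$ the choice $m=1+\lceil\sqrt T\rceil$ gives $\eps\to0$.
\end{corollary}

\begin{remark}[Recovering the original bound]\label{rem:compare}
Corollary 3.1 of \cite{GJRR24} assumes a regret bound $r$ for $\cF_{B'}$, where $B'=(1+\sqrt B)^2$. With $m$ copies of the oracle, it bounds $\sK(\cF_B)$ by
\begin{equation}\label{eq:old}
B^2\left(\frac mT\,r\Big(\frac Tm\Big)+\frac3m+\frac mT+16B'mC\sqrt{\frac{\log(8m/\rho)}T}\right),
\end{equation}
where $C$ is an unspecified constant depending on the sequential fat shattering dimension of $\cF_{B'}$. Since $B'\ge4$, such an oracle meets the hypothesis of Corollary~\ref{cor:mc}. Since $\sK(\cF_B)\le B$, the last term of $\eps$ in that corollary may be capped at $1$, after which it is at most $\sqrt{8\ln(1/\rho)/T}$. Comparing term by term gives \eqref{eq:old} with $C=1$ for every class. (For $m=1$, \eqref{eq:old} exceeds $B$ and there is nothing to prove.)
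\end{remark}

For linear functions, the Vovk--Azoury--Warmuth forecaster provides the oracle.

\begin{theorem}[{\cite{Vov01,AW01}; see \cite[Theorem 11.8]{CL06}}]\label{thm:vaw}
Let $z_1,\dots,z_n\in\R^k$ have Euclidean norm at most $X$, and let $|y_i|\le1$. The predictions $\hat y_i=z_i^\top\big(I+\sum_{j\le i}z_jz_j^\top\big)^{-1}\sum_{j<i}y_jz_j$ satisfy, for every $w\in\R^k$,
\[
\sum_{i=1}^n(\hat y_i-y_i)^2-\sum_{i=1}^n(\langle w,z_i\rangle-y_i)^2\le\|w\|^2+k\ln\Big(1+\frac{nX^2}k\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:linmc}
Let $\cX$ be the unit ball of $\R^d$ and let $\cF$ consist of the functions $x\mapsto\langle\theta,x\rangle+b$, so that $\cF_B$ contains all linear functions with $\|\theta\|^2\le B$. There is a polynomial time forecaster that, against any adversary and with probability at least $1-\rho$, has
\[
\sK(\cF_B)=O\left(B\Big(\frac{d\ln(1+T)}T\Big)^{2/3}+\frac{B\ln(1/\rho)}T\right).
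\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:vaw} with $z=(x,1)$ and clip the predictions to $[0,1]$, which cannot increase their loss. Members of $\cF_4$ have $\|\theta\|+|b|\le2$, so this oracle has the concave regret bound $r(n)=4+(d+1)\ln(1+n)$ for $\cF_4$. Let $L=d\ln(1+T)$. If $L>T$, the claim follows from $\sK(\cF_B)\le B$. Otherwise apply Corollary~\ref{cor:mc} with $m=1+\lceil(T/L)^{1/3}\rceil$, noting that $r(T/m)=O(L)$.
\end{proof}

\section{From Online Swap Multicalibration to Online Swap Omniprediction}

A convex loss lies above its supporting line at the best response, and the slope of that line is an affine function of the binary label. This bounds regret by a correlation with $y-p$.

\begin{theorem}\label{thm:omni}
On every transcript, $\sO(\cL,\cF_B)\le4D\sqrt{\sK(\cF_B)}$.
\end{theorem}

\begin{proof}
Fix $p\in\cP$ and $\ell\in\cL$, and let $a=k^\ell(p)$. By the first-order optimality condition for $a$, there are subgradients $s_0$ of $\ell(0,\cdot)$ and $s_1$ of $\ell(1,\cdot)$ at $a$ such that $\bar s=(1-p)s_0+ps_1$ satisfies $\bar s\,(a-v)\le0$ for all $v\in J$. For $y\in\{0,1\}$ we have $s_y=\bar s+(s_1-s_0)(y-p)$. Hence, for all $v\in J$,
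\[
\ell(y,a)-\ell(y,v)\le s_y\,(a-v)\le(s_1-s_0)(y-p)(a-v).
\]
Let $f\in\cF_B$ be $J$-valued. Substitute $(y,v)=(y_t,f(x_t))$ and sum over $S(p)$. The constant function $a$ also lies in $\cF_B$, and $|s_1-s_0|\le2D$, so
\[
\sum_{t\in S(p)}\Big(\ell(y_t,a)-\ell(y_t,f(x_t))\Big)
\le(s_1-s_0)\,n(p)\big(K(p,a)-K(p,f)\big)
\le4D\,n(p)\sup_{h\in\cF_B}|K(p,h)| .
\]
Take the supremum over $\ell$ and $f$, sum over $p$, and divide by $T$. The weights $n(p)/T$ sum to $1$, so the Cauchy--Schwarz inequality gives the claim.
\end{proof}

Substituting Corollaries~\ref{cor:mc} and~\ref{cor:linmc} gives the second half of the main theorem and its linear case.

\begin{corollary}\label{cor:omni}
Under the hypotheses of Corollary~\ref{cor:mc}, and on the same event of probability at least $1-\rho$,
\[
\sO(\cL,\cF_B)\le4D\sqrt{B\eps}.
\]
\end{corollary}

\begin{corollary}\label{cor:linomni}
With probability at least $1-\rho$, the forecaster of Corollary~\ref{cor:linmc} has
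\[
\sO(\cL,\cF_B)=O\left(D\sqrt B\,\Big(\frac{d\ln(1+T)}T\Big)^{1/3}+D\sqrt{\frac{B\ln(1/\rho)}T}\right).
\]
\end{corollary}

The bound in Corollary 4.1 of \cite{GJRR24} is $C_\cL+4D$ times the square root of \eqref{eq:old}, where $C_\cL$ bounds $|\ell(0,a)-\ell(1,a)|$. With actions understood as in Remark~\ref{rem:range}, it follows from Theorem~\ref{thm:omni} and Remark~\ref{rem:compare}, and the term $C_\cL$ is not needed.

\section{Discussion and Conclusion}

A regression oracle already promises a bound for all benchmarks on all sequences. Running it on the realized level sets preserves that promise, and leaves a single scalar sum to be controlled by probability. This is why the complexity of $\cF$ enters our bounds only through $r$.

We have not revisited the other results of \cite{GJRR24}, such as the separation between omniprediction and swap omniprediction and the extension to quantiles. Lemma~\ref{lem:main} relies on the term $-g^2$ in \eqref{eq:gain}, which has no pointwise counterpart for the pinball loss. It would be interesting to know what rates the same forecaster attains with a quantile regression oracle.

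\end{document}
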